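# The Price of the Local Property in Risk-Averse Two-Stage Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic linear programs with nonnegative total cost that remains random after the second stage, evaluated by a law-invariant coherent risk measure. A second-stage rule is local if it is fixed in advance and its decision at a node does not depend on the costs and constraints at other nodes. We prove that the best worst-case approximation ratio of local rules, over all finite scenario trees, lies between $\frac12\sqrt D$ and $D$, where $D$ is the multiplicative distance from the risk measure to the nearest $L_p$ norm. Both the exponent and the constant in the lower bound are best possible. For Conditional Value at Risk we find the exact ratio and a rule that attains it. Messages of bounded length from the first stage cannot make an infinite ratio finite. An announced upper bound on the optimal value can be met within a constant factor exactly for measures equivalent to Orlicz norms.

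## 1 Introduction

Our aim is to determine how much a risk-averse decision maker must lose by solving second-stage problems separately. Miller and Ruszczyński [10] introduced a two-stage model in which costs are still random after the second-stage decision. They require the second-stage problem at a node to involve only the outcomes that can follow that node. They secure this with an objective composed of conditional risk measures, on which both of their decomposition methods rest. We ask how well this model, or any other meeting the same requirement, can serve someone whose preference is a law-invariant coherent measure $\varrho$ of the total cost. We allow arbitrary local decision rules, which need not come from a time-consistent objective, or from any objective. Throughout, total costs are nonnegative and the loss is a worst-case ratio.

Section 2 defines this ratio, $\Lambda(\varrho)$. Section 3 introduces the distance $D(\varrho)$ from $\varrho$ to the $L_p$ norms. In section 4 we prove the main result,
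$$\tfrac12\sqrt{D(\varrho)}\le\Lambda(\varrho)\le D(\varrho).$$
It limits possible improvements of [10]: if any local rules achieve ratio $C$ on all trees, then a nested mean–semideviation model of some order $p\in[1,\infty]$ achieves $16C^2$. Section 5 shows that some improvement is possible. For Conditional Value at Risk (CVaR) with tail probability $\alpha$ we obtain
$$\Lambda=\frac{(1+s)^2}{1+2s},\qquad s=\sqrt{\frac{1-\alpha}{\alpha}},$$
which is smaller than the ratio of any coherent second-stage criterion. Section 6 lets the first stage send a message to the nodes. Section 7 applies the results to the two mean–risk families of [10].

In the classical risk-averse models [1, 14] the second-stage cost is known when the decision is made, and locality costs nothing. Earlier work on later uncertainty mostly concerns time consistency. Among law-invariant coherent measures, only the mean and the maximum are time consistent [8, 15]; see [16] for the related question about optimal policies. Closest to our work, Iancu, Petrik, and Subramanian [7] study multiplicative approximation of a static measure by compositions of coherent measures, and optimize two-period compositions of CVaR. Their bounds compare the values of two functionals. Ours bound the performance of all local decision rules, for every law-invariant coherent measure. The conditional measures of [2, 12] are fitted to the whole problem, so they are not local in our sense.

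Measuring restricted information by a worst-case ratio is an idea of Papadimitriou and Yannakakis [11]. We use the characterization of $L_p$ norms by Aubrun and Nechita [3]. A qualitative characterization up to equivalence of norms appears in [4].

## 2 The Model

A *tree* $\mathscr T$ is a finite probability space partitioned into events $\Omega_1,\dots,\Omega_{N_1}$, called *nodes*. Node $i$ has probability $p_i>0$, and its outcomes $j\in\Omega_i$ have conditional probabilities $p_{ij}>0$. We write $\mathbb E_i$ for the expectation conditional on $\Omega_i$. With the data of [10], consider the problem
$$
\begin{aligned}
\min_{x,y}\quad&\varrho(Z),\qquad Z_{ij}=c_i^{\mathsf T}x+q_{ij}^{\mathsf T}y_i,\\
\text{s.t.}\quad&Ax=b,\quad x\ge0,\\
&T_ix+W_iy_i=h_i,\quad y_i\ge0,\quad i=1,\dots,N_1.
\end{aligned}\tag{1}
$$
The functional $\varrho$ is defined on the simple (finitely valued) random variables of an atomless probability space. It is *coherent*: convex, monotone, positively homogeneous, and such that $\varrho(Z+t)=\varrho(Z)+t$ for constants $t$. It is also *law invariant*, so it can be evaluated on every tree. All random variables below are simple.

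**Assumption 1.** *The feasible set of (1) is nonempty and bounded, and $Z\ge0$ at every feasible point.*

Once $x$ is fixed, the cost vectors $Z_i=(Z_{ij})_{j\in\Omega_i}$ available at node $i$ form a nonempty polytope $K_i\subset\mathbb R_+^{\Omega_i}$. We call such a polytope a *menu*, and we call $K=K_1\times\dots\times K_{N_1}$ an *instance*. Its optimal value is
$$v(K)=\min_{Z\in K}\varrho(Z).$$

**Local rule.** A local rule on $\mathscr T$ is a family of maps $\sigma_i$, where $\sigma_i$ assigns to every menu $K_i$ at node $i$ a point of $K_i$. We write $\sigma(K)=(\sigma_i(K_i))_i$. The maps may depend in any way on $\varrho$, on $i$, and on all probabilities of the tree.

**Price of the local property.** A rule *has ratio* $C$ if $\varrho(\sigma(K))\le Cv(K)$ for all instances $K$ on $\mathscr T$. Let $\Lambda(\varrho,\mathscr T)$ be the infimum of the ratios of local rules, and let
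$$\Lambda(\varrho)=\sup_{\mathscr T}\Lambda(\varrho,\mathscr T).$$

The first stage is not restricted. A rule of ratio $C$, applied after an optimal $x$, solves (1) within the factor $C$. Conversely, every instance comes from a problem (1) with a single feasible $x$: let $y_i$ range over a unit simplex, and use the vertices of $K_i$ as cost columns, with repetitions if needed. Randomization does not reduce the expected value of $\varrho(\sigma(K))$, because by convexity each random decision can be replaced by its mean.

The nested model of [10] replaces $\varrho(Z)$ in (1) by
$$\rho_1\big(\rho_{21}(Z_1),\dots,\rho_{2N_1}(Z_{N_1})\big),\tag{2}$$
with coherent $\rho_1$ and $\rho_{2i}$. Its second stage is the local rule that minimizes $\rho_{2i}$ over $K_i$. If no uncertainty remains after the second stage, every menu is an interval, and choosing its left endpoint has ratio 1. The losses found below are therefore due to the unresolved uncertainty.

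## 3 Law-Invariant Risk Measures

Let $H\otimes F$ denote the product of independent copies of $H$ and $F$. Let $B_t$ be the indicator of an event of probability $t$. For $Z,Z'\ge0$ and $t\in(0,1]$ we have
$$P[Z'=h]\ge t\,P[Z=h]\ \text{ for all }h>0\quad\Longrightarrow\quad\varrho(Z')\ge t\varrho(Z).\tag{3}$$
Indeed, $Z'$ stochastically dominates $B_t\otimes Z$. If $t=r/n$, realize $B_t$ on $n$ equally likely points. Its $n$ cyclic shifts average to the constant $t$, so convexity gives $\varrho(B_t\otimes Z)\ge t\varrho(Z)$. Irrational $t$ are approached from below.

Let $\mathscr Z_+$ be the set of nonnegative random variables that are not almost surely zero. By (3) and monotonicity, $\varrho>0$ on $\mathscr Z_+$. Define
$$D_p(\varrho)=\sup_{Z,Z'\in\mathscr Z_+}\frac{\varrho(Z)/\|Z\|_p}{\varrho(Z')/\|Z'\|_p},\qquad D(\varrho)=\inf_{1\le p\le\infty}D_p(\varrho).$$
We say that $\varrho$ is *equivalent* to a norm if their ratio on $\mathscr Z_+$ lies between two positive constants. Thus $D(\varrho)<\infty$ means equivalence to an $L_p$ norm.

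The next statement is [3, Thm. 1.2].

**Theorem 2.** *Let $\|\cdot\|$ be a law-invariant norm on the simple random variables of an atomless probability space. If $\|XY\|=\|X\|\,\|Y\|$ for all independent $X$ and $Y$, then $\|\cdot\|=\|\cdot\|_p$ for some $p\in[1,\infty]$.*

We need a stable version with no loss in the constant. The first step of its proof is the limiting argument of Hyers [6].

**Lemma 3.** *Suppose that $\chi<\infty$ and*
$$\frac{\varrho(H\otimes F)}{\varrho(H)}\le\chi\,\frac{\varrho(H'\otimes F)}{\varrho(H')}\qquad\text{for all }F,H,H'\in\mathscr Z_+.\tag{4}$$
*Then $D_p(\varrho)\le\chi$ for some $p\in[1,\infty]$.*

*Proof.* Put $g=\log\varrho$. Taking $H'=1$ and then $H=1$ in (4), we obtain
$$|g(H\otimes F)-g(H)-g(F)|\le\log\chi.$$
Hence the sequence $g(F^{\otimes n})+\log\chi$ is subadditive, and $g(F^{\otimes n})-\log\chi$ is superadditive. The limit $\bar g(F)=\lim_n g(F^{\otimes n})/n$ therefore exists, and
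$$|\bar g-g|\le\log\chi,\qquad\bar g(H\otimes F)=\bar g(H)+\bar g(F).$$

Set $\|Z\|=\exp\bar g(|Z|)$ and $\|0\|=0$. This functional is law invariant, absolutely homogeneous, monotone in $|Z|$, positive for $Z\ne0$, and multiplicative on independent variables. To prove the triangle inequality, take $F,G\in\mathscr Z_+$ on one space, and expand $(F+G)^{\otimes n}$ using $n$ independent copies of the pair $(F,G)$. Subadditivity of $\varrho$ gives
$$\varrho\big((F+G)^{\otimes n}\big)\le\sum_{k=0}^n\binom nk\varrho\big(F^{\otimes k}\otimes G^{\otimes(n-k)}\big)\le\chi\big(\|F\|+\|G\|\big)^n.$$
Taking $n$th roots and passing to the limit, we get $\|F+G\|\le\|F\|+\|G\|$. By Theorem 2, $\|\cdot\|=\|\cdot\|_p$ for some $p$.

The function $\delta=g-\bar g$ is bounded. Since $\bar g$ is additive, (4) reads
$$\delta(H\otimes F)-\delta(H'\otimes F)+\delta(H')-\delta(H)\le\log\chi.$$
Sum this over $F=H^{\otimes k}\otimes H'^{\otimes(n-1-k)}$, $k=0,\dots,n-1$. The first two terms telescope, and so
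$$\delta(H^{\otimes n})-\delta(H'^{\otimes n})+n\big(\delta(H')-\delta(H)\big)\le n\log\chi.$$
Dividing by $n$ and letting $n\to\infty$ yields $\delta(H')-\delta(H)\le\log\chi$ for all $H,H'\in\mathscr Z_+$. This is the assertion. □

## 4 The Lower Bound

Let $\mathscr T(N,S)$ be the tree with $N$ equally likely nodes, each followed by a copy of a finite probability space $S$. We view $H\in\mathbb R_+^N$ as a random variable with equally likely coordinates. For a variable $F$ on $S$, the cost $(H_iF)_i$ then has the law of $H\otimes F$.

A local rule may treat different nodes, and different multiples of one menu, in unrelated ways. An averaging argument of Hunt–Stein type removes both freedoms.

**Lemma 4.** *Suppose that a local rule on $\mathscr T(N,S)$ has ratio $C$.*

*(a) There is a local rule of ratio $C$ that uses the same map at every node.*

*(b) Every menu $K_0\subset\mathbb R_+^S$ contains a point $Z$ such that*
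$$\varrho(H\otimes Z)\le C\min_{G\in K_0}\varrho(H\otimes G)\qquad\text{for all }H\in\mathbb R_+^N.\tag{5}$$

*Proof.* (a) Shifting the menus of an instance cyclically among the nodes does not change its optimal value. By law invariance, the cost $(\sigma_{i+l}(K_i))_i$, with indices modulo $N$, has risk at most $Cv(K)$ for each $l$. By convexity, so does the average over $l$. Hence the map $\bar\sigma=\frac1N\sum_l\sigma_l$, used at every node, has ratio $C$.

(b) For each $H$, inequality (5) defines a closed subset of the compact set $K_0$. It is therefore enough to treat finitely many vectors $H$. Let $\eta_1,\dots,\eta_d$ be their positive coordinates. For $e\in\{1,\dots,n\}^d$ put $t(e)=\prod_r\eta_r^{e_r}$, and for $\eta>0$ define
$$Z^n(\eta)=\frac1{n^d}\sum_e\frac{\bar\sigma\big(\eta\,t(e)K_0\big)}{\eta\,t(e)}\in K_0.$$
Apply the rule to the instance with menus $t(e)H_iK_0$, divide by $t(e)$, and average over $e$. Homogeneity and convexity give
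$$\varrho\Big(\big(H_iZ^n(H_i)\big)_i\Big)\le C\min_{G\in K_0}\varrho(H\otimes G),$$
where the components with $H_i=0$ are zero.

Multiplication by $\eta_r$ increases $e_r$ by one. The sums defining $Z^n(\eta_r)$ and $Z^n(1)$ thus share all but a fraction $1/n$ of their terms, and the two points are at distance at most $\operatorname{diam}(K_0)/n$. As $\varrho$ is continuous on a finite tree, every cluster point of $Z^n(1)$ satisfies (5) for the chosen vectors $H$. □

**Theorem 5.** *For every law-invariant coherent risk measure,*
$$\tfrac12\sqrt{D(\varrho)}\le\Lambda(\varrho)\le D(\varrho).$$
*In particular, $\Lambda(\varrho)$ is finite if and only if $\varrho$ is equivalent to an $L_p$ norm. In that case $D_p(\varrho)\le4\Lambda(\varrho)^2$ for some $p\in[1,\infty]$.*

*Proof.* If each node minimizes the conditional $L_p$ norm, the resulting cost minimizes $\|Z\|_p$ over the instance. This rule has ratio $D_p(\varrho)$, which proves the upper bound.

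Let $\Lambda(\varrho)<C<\infty$ and $F,H,H'\in\mathscr Z_+$. Suppose first that $H$ and $H'$ take their values with rational probabilities, so that both belong to $\mathbb R_+^N$ for some $N$. Realize $F$ on a finite space $S$, and put
$$\beta=\frac{\varrho(H\otimes F)}{\varrho(H)},\qquad\beta'=\frac{\varrho(H'\otimes F)}{\varrho(H')},\qquad\gamma=\sqrt{\beta\beta'}.$$
Apply Lemma 4(b) to the segment joining $F$ and the constant $\gamma$. It provides a point $Z=u\gamma+(1-u)F$ with $u\in[0,1]$. Monotonicity and (5) yield
$$
\begin{aligned}
u\gamma\,\varrho(H')&\le\varrho(H'\otimes Z)\le C\beta'\varrho(H'),\\
(1-u)\beta\,\varrho(H)&\le\varrho(H\otimes Z)\le C\gamma\,\varrho(H).
\end{aligned}
$$
Consequently $1\le C(\beta'/\gamma+\gamma/\beta)=2C\sqrt{\beta'/\beta}$, that is, $\beta\le4C^2\beta'$.

For general $H$ and $H'$, approximate the probabilities of their positive values from below by rationals. By (3), the four risk values in (4) converge. Letting $C\downarrow\Lambda(\varrho)$, we obtain (4) with $\chi=4\Lambda(\varrho)^2$, and Lemma 3 completes the proof. □

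The lower bound uses only second-stage problems with two nonnegative variables that sum to one. The difficulty lies in the missing information about other nodes.

For $p\in[1,\infty]$ and $\varkappa\in[0,1]$, the mean–semideviation measure is
$$\mathrm{MS}_{p,\varkappa}(Z)=\mathbb EZ+\varkappa\big\|(Z-\mathbb EZ)_+\big\|_p.$$
For $Z\ge0$ we have $(Z-\mathbb EZ)_+\le Z\le\mathbb EZ+(Z-\mathbb EZ)_+$, whence
$$\max\big(\mathbb EZ,\varkappa\|Z\|_p\big)\le\mathrm{MS}_{p,\varkappa}(Z)\le\mathbb EZ+\varkappa\|Z\|_p.\tag{6}$$

**Corollary 6.** *If $\Lambda(\varrho)<\infty$, there is $p\in[1,\infty]$ with the following property. For every problem (1) satisfying Assumption 1, every minimizer of the nested objective (2) with $\mathrm{MS}_{p,1}$ at both stages solves (1) within the factor $16\Lambda(\varrho)^2$.*

*Proof.* Take $p$ from Theorem 5. By (6), applied at both stages, the nested objective lies between $\|Z\|_p$ and $4\|Z\|_p$. Its minimizers therefore solve (1) within the factor $4D_p(\varrho)\le16\Lambda(\varrho)^2$. □

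**Example 7.** Let $1<p<\infty$. The proportional hazards measure is given for $Z\ge0$ by $\varrho(Z)=\int_0^\infty P[Z>z]^{1/p}\,dz$. Since $\varrho(B_t)=t^{1/p}$, we have $D_q(\varrho)=\infty$ for $q\ne p$. Let $Z_n$ equal $2^k$ with probability $2^{-pk}/n$ for $k=1,\dots,n$, and zero otherwise. Then $\|Z_n\|_p=1$, whereas integration over the intervals $[2^{k-1},2^k)$ gives $\varrho(Z_n)\ge\frac12n^{1-1/p}$. Hence $D_p(\varrho)=\infty$ as well, and $\Lambda(\varrho)=\infty$.

## 5 Optimal Local Rules

Fix $\alpha\in(0,1)$ and define $s>0$ by $1/\alpha=1+s^2$. We use the representation [13]
$$\mathrm{CVaR}_\alpha(Z)=\min_t\Big\{t+\frac1\alpha\mathbb E(Z-t)_+\Big\}.\tag{7}$$
For $Z\ge0$ the minimum is attained at some $t\ge0$, and $\mathbb EZ\le\mathrm{CVaR}_\alpha(Z)\le\mathbb EZ/\alpha$. The first inequality is an equality for constants, and the second whenever $P[Z>0]\le\alpha$. Thus $D_1=1/\alpha$. The variables $B_t$ with $t\to0$ show that $D_p=\infty$ for $p>1$. Hence $D(\mathrm{CVaR}_\alpha)=1/\alpha$.

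A node does not know the optimal $t$ in (7). The next lemma gives local conditions that protect it against every $t$.

**Lemma 8.** *Let $L,C\ge1$ and $Z\in K$. Suppose that for each $i$ there is $u_i\ge0$ such that $m_i=\mathbb E_i(Z_i-u_i)_+$ satisfies*
$$m_i\le\frac tL+\mathbb E_i(G_i-t)_+,\qquad u_i+m_i\le t+C\,\mathbb E_i(G_i-t)_+\tag{8}$$
*for all $G_i\in K_i$ and $t\ge0$. Then, for $\varrho=\mathrm{CVaR}_\alpha$, we have $\varrho(Z)\le\max(C,\,1+s^2/L)\,v(K)$.*

*Proof.* Let $G\in K$ be optimal, let $t\ge0$ attain (7) for $G$, and set $t'=(1-1/L)t$. By (8),
$$\mathbb E_i(Z_i-t')_+\le\max\big(m_i,\ u_i+m_i-t'\big)\le\frac tL+C\,\mathbb E_i(G_i-t)_+.$$
Using $t'$ in (7) gives $\varrho(Z)\le(1+s^2/L)\,t+(C/\alpha)\,\mathbb E(G-t)_+$, and the claim follows. □

From now on let $L=1+2s$, and define
$$\psi(u,m)=\max_{1\le k\le L}e^{(1-k)/L}(u+km).$$
This function is convex and nondecreasing in both arguments. Our second-stage problem is the convex program
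$$\min_{Z_i\in K_i,\ u\ge0}\ \psi\big(u,\mathbb E_i(Z_i-u)_+\big).\tag{9}$$
It has a solution, because $\psi(u,m)\ge u$ for $m\ge0$.

**Theorem 9.** *We have*
$$\Lambda(\mathrm{CVaR}_\alpha)=\frac{(1+s)^2}{1+2s}=1+\frac{s^2}{1+2s},$$
*and the rule (9) has this ratio on every tree.*

*Proof.* Let $C=(1+s)^2/L=1+s^2/L$. For the upper bound we verify (8). Fix a node and a solution $(Z_i,u)$ of (9), and put $m=\mathbb E_i(Z_i-u)_+$. If $u=m=0$, there is nothing to prove. Otherwise the maximum defining $\psi(u,m)$ is attained only at
$$k=\max(1,\,L-u/m),$$
understood as $k=1$ when $m=0$. Hence $\psi$ is differentiable at $(u,m)$, and its gradient is a positive multiple of $(1,k)$.

The pairs $(t,\varphi)$ with $t\ge0$ and $\varphi\ge\mathbb E_i(G_i-t)_+$ for some $G_i\in K_i$ form a convex set, on which $(u,m)$ minimizes $\psi$. All such pairs therefore satisfy
$$u+km\le t+k\varphi.$$
The formula for $k$ gives $Lm\le u+km$. Since $k\le L$, the first inequality of (8) follows. The second is immediate if $k=1$. If $k>1$, then $u=(L-k)m$, and
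$$k(u+m)=k(L+1-k)m\le\frac{(L+1)^2}4\,m=CLm=C(u+km).$$
Thus $u+m\le\min(1,C/k)(u+km)\le t+C\varphi$. By Lemma 8, the rule has ratio $C$.

For the lower bound, let $C$ now be any ratio achievable on every tree. Take $\mu\in(0,1)$, $\varepsilon\in(0,\alpha)$, and a large $N\ge1/\alpha$. Let $S$ carry $B_\varepsilon$, and consider the menu
$$K_0=\operatorname{conv}\{1,\ (\mu/\varepsilon)B_\varepsilon\}.$$
By Lemma 4(a), we may assume that every node chooses from it the same point $u+(1-u)(\mu/\varepsilon)B_\varepsilon$.

In the first instance, one node has the menu $K_0$ and the others have $\{0\}$. All costs vanish outside an event of probability $1/N\le\alpha$, so their risk is proportional to their mean. Hence
$$u+(1-u)\mu\le C\mu.\tag{10}$$

In the second instance, $\lceil\alpha N\rceil$ nodes have the menu $\{1\}$. The other nodes, of total probability $w=1-\lceil\alpha N\rceil/N$, have $K_0$. The optimal value is at most 1. The rule's cost is at least $(1-u)\mu/\varepsilon$ on an event of probability $w\varepsilon$, and it equals 1 on a disjoint event of probability at least $\alpha$. Since $\mathrm{CVaR}_\alpha$ is the largest average over a probability mass $\alpha$,
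$$1+\frac w\alpha\big((1-u)\mu-\varepsilon\big)\le C.\tag{11}$$

Inequality (10) bounds $u$, and (11) bounds $1-u$. Adding these bounds, we get
$$1\le(C-1)\Big(\frac\mu{1-\mu}+\frac\alpha{w\mu}\Big)+\frac\varepsilon\mu.$$
Choose $\mu=1/(1+s)$, and let $\varepsilon\to0$ and $N\to\infty$. Then $\alpha/w\to1/s^2$, and we obtain $1\le(C-1)(1+2s)/s^2$. □

As $\alpha\to0$, the quotient $\Lambda(\mathrm{CVaR}_\alpha)/\sqrt{D(\mathrm{CVaR}_\alpha)}$ tends to $\frac12$. Neither the exponent nor the constant in the lower bound of Theorem 5 can be increased.

The optimal rule lies outside the class considered in [10].

**Proposition 10.** *Let $\varrho=\mathrm{CVaR}_\alpha$, and consider rules in which node $i$ minimizes a coherent measure $\rho_{2i}$. This measure may depend on $i$ and on the tree, but not on the instance. The smallest ratio achievable by such rules on all trees is*
$$C_{\rm coh}=\tfrac12\Big(1+\sqrt{1+4s^2}\Big)>\Lambda(\mathrm{CVaR}_\alpha).$$
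*For the particular choice $\rho_{2i}=\mathrm{CVaR}_\alpha$, the smallest ratio valid on all trees is $1/\alpha$.*

*Proof.* If the nodes minimize $\mathrm{CVaR}_{1/k}$, then (7) provides $u_i\ge0$ with $u_i+km_i\le t+k\,\mathbb E_i(G_i-t)_+$ for all $G_i\in K_i$ and all $t$. Thus (8) holds with both constants equal to $k$, and the rule has ratio $\max(k,1+s^2/k)$. This equals $k$ for $k=C_{\rm coh}$ and for $k=1/\alpha$.

Conversely, suppose that rules of the stated form have ratio $C$ on all trees. Use the two instances from the preceding proof, and let $k_i=\rho_{2i}(B_\varepsilon/\varepsilon)$. By coherence, the criterion of node $i$ on $K_0$ equals $u+(1-u)\mu k_i$. The node takes $u=1$ if $\mu k_i>1$, and $u=0$ if $\mu k_i<1$.

The first instance, placed at node $i$, excludes $u=1$ for all $\mu<1/C$. Hence $k_i\le C$. For $\rho_{2i}=\mathrm{CVaR}_\alpha$ this says that $C\ge1/\alpha$. In general, it shows that all nodes take $u=0$ when $\mu<1/C$. Letting $\varepsilon\to0$, $N\to\infty$, and $\mu\uparrow1/C$ in (11) gives $C(C-1)\ge s^2$, that is, $C\ge C_{\rm coh}$.

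Finally, $\Lambda=\Lambda(\mathrm{CVaR}_\alpha)$ satisfies $\Lambda(\Lambda-1)=s^2(1+s)^2/(1+2s)^2<s^2$, so $\Lambda<C_{\rm coh}$. □

The quotient $C_{\rm coh}/\Lambda(\mathrm{CVaR}_\alpha)$ tends to 2 as $\alpha\to0$.

So far the size of the tree was unrestricted. The experiments in [10] use trees with $M$ nodes and $M$ outcomes per node. For such trees with equal probabilities, the worst case over all risk measures can also be found exactly. The reduction to sums of largest coordinates is familiar from simultaneous optimization [5].

**Theorem 11.** *Suppose that every node of $\mathscr T$ has $M\ge2$ equally likely outcomes. The rule that minimizes $\mathbb E_iZ_i^2$ has ratio $(1+\sqrt M)/2$ for every law-invariant coherent $\varrho$. If, in addition, $\mathscr T$ has $M$ equally likely nodes, then*
$$\max_\varrho\Lambda(\varrho,\mathscr T)=\Lambda(\mathrm{CVaR}_{1/M},\mathscr T)=\frac{1+\sqrt M}2.$$

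*Proof.* Put $C=(1+\sqrt M)/2$. Let $|\cdot|$ be the Euclidean norm on $\mathbb R^M$, and let $\Sigma_k$ denote the sum of the $k$ largest coordinates. Let $F$ be the point chosen from a menu, and let $G$ be any point of that menu. We claim that $\Sigma_k(F)\le C\Sigma_k(G)$ for all $k$.

We may assume $F\ne0$. Put $\theta=\max\big(\max_jF_j,\ \frac1k\sum_jF_j\big)$. The coordinates of $F/\theta$ lie in $[0,1]$ and sum to at most $k$. Together with the optimality of $F$, this gives
$$|F|^2\le\langle F,G\rangle\le\theta\,\Sigma_k(G).$$
For any vectors $a,b$, the largest eigenvalue of $\frac12(ab^{\mathsf T}+ba^{\mathsf T})$ yields the standard inequality
$$\langle a,F\rangle\langle b,F\rangle\le\tfrac12\big(|a||b|+\langle a,b\rangle\big)|F|^2.$$
Let $a$ be the indicator of $k$ largest coordinates of $F$. Take for $b$ first the indicator of a largest one among them, and then $(1/k,\dots,1/k)$. We obtain
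$$\theta\,\Sigma_k(F)\le\tfrac12\Big(1+\max\big(\sqrt k,\sqrt{M/k}\big)\Big)|F|^2\le C|F|^2,$$
and the claim follows.

Thus $F$ is weakly majorized by $CG$. Equivalently, $F$ is bounded coordinatewise by a convex combination of permutations of $CG$; see [9]. Apply this at every node, with $G$ the corresponding part of an optimal cost. Permutations within nodes preserve the law of the total cost. Monotonicity and convexity now show that the rule has ratio $C$.

For the lower bound, suppose that some rule has ratio $C'$ for $\mathrm{CVaR}_{1/M}$. Apply Lemma 4(b) to $\operatorname{conv}\{1,\sqrt M\,B_{1/M}\}$, and let $u$ be the resulting weight of the constant. The choices $H=1$ and $H=B_{1/M}$ give, respectively,
$$u+(1-u)\sqrt M\le C',\qquad u\sqrt M+(1-u)\le C'.$$
Their sum is $1+\sqrt M\le2C'$. □

## 6 Messages from the First Stage

For CVaR, announcing the optimal $t$ in (7) to all nodes removes the loss. We now ask what announcements can do for a general measure.

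Suppose first that the first stage sees the whole instance and broadcasts one of $k$ messages, where $k$ does not depend on the tree. This amounts to selecting the best of $k$ local rules.

**Theorem 12.** *Suppose that there are finite constants $k$ and $C$ such that every tree has local rules $\sigma^1,\dots,\sigma^k$ with*
$$\min_{1\le r\le k}\varrho\big(\sigma^r(K)\big)\le Cv(K)\qquad\text{for all instances }K.$$
*Then $\varrho$ is equivalent to an $L_p$ norm.*

*Proof.* Suppose not. By Theorem 5, for every $R>0$ there is a tree $\mathscr T_R$ with $\Lambda(\varrho,\mathscr T_R)>2R$. We first find an integer $\ell(R)$ with the following property. For every local rule $\sigma$ on $\mathscr T_R$, every interval of $\ell(R)$ consecutive integers contains an $m$ for which some instance $K$ satisfies
$$v(K)\le2^m,\qquad\varrho(\sigma(K))>R\,2^m.\tag{12}$$

The set of local rules is a product of polytopes, and so it is compact. Each pair $(K,m)$ with $v(K)\le2^m$ defines the closed condition $\varrho(\sigma(K))\le R2^m$. A rule satisfying all these conditions would have ratio $2R$. Hence finitely many of them are already inconsistent. Let $\ell(R)$ be the size of an integer interval containing their exponents $m$. Passing to the rule $K\mapsto2^{-d}\sigma(2^dK)$ shifts this interval by any integer $d$, which proves the property.

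Set $g_k=1$. For $r=k,\dots,1$ define
$$R_r=k^2C\,2^{g_r},\qquad g_{r-1}=\ell(R_r)+g_r.$$
Form a tree from $k$ blocks of nodes, where block $r$ is a copy of $\mathscr T_{R_r}$ with total probability $1/k$. Let $\sigma^1,\dots,\sigma^k$ be its rules, and let $I_0$ be any interval of $g_0$ integers.

For $r=1,\dots,k$, apply (12) to the restriction of $\sigma^r$ to block $r$, and to the first $\ell(R_r)$ integers of $I_{r-1}$. This gives an exponent $m_r$ and an instance $K^r$ on $\mathscr T_{R_r}$. Put $I_r=\{m_r,\dots,m_r+g_r-1\}\subset I_{r-1}$.

The number $m=m_k$ lies in every $I_r$. Therefore, on $\mathscr T_{R_r}$,
$$v(K^r)\le2^m,\qquad\varrho\big(\sigma^r(K^r)\big)>k^2C\,2^m.$$
Let $K$ be the instance with $K^r$ in block $r$ for all $r$. Subadditivity and monotonicity give $v(K)\le k2^m$. On the other hand, (3) gives $\varrho(\sigma^r(K))>kC\,2^m$ for every $r$. This is a contradiction. □

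Suppose next that the first stage announces a *budget* $\beta>0$ with $v(K)\le\beta$, and that the nodes must keep the risk at most $C\beta$. By homogeneity we may take $\beta=1$. We say that $\varrho$ *admits budget rules* if there is $C<\infty$ such that every tree has a local rule with
$$v(K)\le1\quad\Longrightarrow\quad\varrho(\sigma(K))\le C.\tag{13}$$

An *Orlicz norm* is a functional $\|Z\|_\Phi=\inf\{t>0:\mathbb E\,\Phi(|Z|/t)\le1\}$. Here $\Phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, $\Phi(0)=0$, and on $(0,\infty)$ it is neither identically zero nor identically infinite. The next theorem resembles Weber's characterization of shortfall risk [17], but it concerns decision rules and allows constant factors.

**Theorem 13.** *A law-invariant coherent risk measure admits budget rules if and only if it is equivalent to an Orlicz norm.*

*Proof.* Suppose that $a\|\cdot\|_\Phi\le\varrho\le b\|\cdot\|_\Phi$ on $\mathscr Z_+$, and let every node minimize $\mathbb E_i\Phi(aZ_i)$. If $v(K)\le1$, some $G\in K$ has $\mathbb E\Phi(aG)\le1$. The chosen cost satisfies the same inequality, so (13) holds with $C=b/a$.

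Conversely, assume (13). The proof of Lemma 4(a) applies to (13) as well. On the trees $\mathscr T(N,S)$ we may thus assume that all nodes use the same map.

Let $f(t)=\varrho(B_t)$. If $f(0+)>0$, then $f(0+)\|Z\|_\infty\le\varrho(Z)\le\|Z\|_\infty$ for $Z\ge0$, and $\|\cdot\|_\infty$ is an Orlicz norm. Assume therefore that $f(0+)=0$. The function $f$ is nondecreasing, and $f(t)/t$ is nonincreasing by (3). Hence $f$ is continuous.

For $h\ge1$ let $\tau(h)$ be the largest $t\in(0,1]$ with $f(t)=1/h$. Put $\Psi(h)=1/\tau(h)$ for $h\ge1$, and $\Psi(h)=0$ for $h<1$. The quotient $\Psi(h)/h$, which equals $f(\tau(h))/\tau(h)$ for $h\ge1$, is nondecreasing. Consequently $\Phi(h)=\int_0^h\Psi(z)z^{-1}dz$ is convex, and
$$\Psi(h/2)\le\Phi(h)\le\Psi(h).$$
Fix a rational $w\in(0,1]$ with $2Cf(w)\le1$. We shall prove, for $Z\ge0$, that
$$\mathbb E\Psi(Z)\le1\quad\Longrightarrow\quad\varrho(Z)\le b:=\frac1{f(w)}+\frac{4C}w,\tag{14}$$
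$$\mathbb E\Psi(Z)>1\quad\Longrightarrow\quad\varrho(Z)\ge a:=\frac w{2C}.\tag{15}$$
These implications give $a\|Z\|_\Phi\le\varrho(Z)\le2b\|Z\|_\Phi$, as required. In both arguments, $N$ is a common denominator of the fractions of nodes used, and $S$ carries the events $A_j$.

To prove (14), let $h_j$ be the values of $Z$ that exceed $1/f(w)$, let $z_j$ be their probabilities, and put $t_j=\tau(h_j)$. Then $t_j<w$ and $\sum_jz_j/t_j\le1$. Choose rationals $\lambda_j\in[z_j/(2t_j),\,z_j/t_j]$, and consider the menus
$$K^j=\operatorname{conv}\{2C,\ wh_j\mathbf 1_{A_j}\},\qquad P[A_j]=t_j/w.$$
Let $u_j$ be the weight that the rule puts on the constant $2C$. If all nodes have the menu $K^j$, the optimal value is at most $wh_jf(t_j/w)\le h_jf(t_j)=1$. By (13), $u_j\le\frac12$ for every $j$.

Now give $K^j$ to a fraction $w\lambda_j$ of the nodes, for each $j$, and give $\{0\}$ to the rest. The optimal value is at most $2Cf(w)\le1$. The rule's cost is at least $\frac w2Z'$, where $Z'$ takes the value $h_j$ with probability $\lambda_jt_j\ge z_j/2$. By (3) and (13),
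$$\varrho\big(Z\mathbf 1_{\{Z>1/f(w)\}}\big)\le2\varrho(Z')\le4C/w,$$
which implies (14).

To prove (15), let $h_j$ be the values of $Z$ that are at least 1, with $z_j$ and $t_j$ defined as before. Since $\sum_jz_j/t_j>1$, there are rationals $\lambda_j\in[0,z_j/t_j]$ that sum to 1. Consider the menus
$$K^j=\operatorname{conv}\Big\{2C,\ \frac{h_j}{\varrho(Z)}\mathbf 1_{A_j}\Big\},\qquad P[A_j]=t_j,$$
and again let $u_j$ be the weight of the constant. Give $K^j$ to a fraction $\lambda_j$ of the nodes, for each $j$. Choosing the second endpoint everywhere gives a cost stochastically dominated by $Z/\varrho(Z)$, so the optimal value is at most 1. The rule's cost is at least $2C\min_ju_j$ at every outcome. Hence $u_j\le\frac12$ for some $j$.

Give this menu $K^j$ to a fraction $w$ of the nodes, and $\{0\}$ to the rest. The optimal value is at most $2Cf(w)\le1$, and so
$$C\ge\frac{h_j}{2\varrho(Z)}f(wt_j)\ge\frac w{2\varrho(Z)}.$$
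This is (15). □

For $\Phi(z)=(z-1)_+/\alpha$, formula (7) gives $\|Z\|_\Phi\le\mathrm{CVaR}_\alpha(Z)\le2\|Z\|_\Phi$ when $Z\ge0$. Thus CVaR admits budget rules with $C=2$ for every $\alpha$. The measure of Example 7 admits none: there $\Psi(h)=h^p$ for $h\ge1$, and the variables $Z_n$ violate (14) for large $n$.

## 7 Application to Mean–Risk Models

We now take for $\varrho$ the two families of measures proposed in [10]. For semideviations of order above one, the price grows as the coefficient $\varkappa$ decreases. Using $\sqrt\varkappa$ at the second stage is optimal up to a constant factor.

**Proposition 14.** *For $1<p<\infty$ and $0<\varkappa\le1$,*
$$\frac1{2\sqrt\varkappa}\le\Lambda(\mathrm{MS}_{p,\varkappa})\le2+\frac2{\sqrt\varkappa}.$$
*The upper bound holds for the rule that minimizes $\mathrm{MS}_{p,\sqrt\varkappa}$ at every node.*

*Proof.* Write $\varrho=\mathrm{MS}_{p,\varkappa}$. We have $\varrho(1)=1$, and $\varrho(B_t)/t^{1/p}\to\varkappa$ as $t\to0$. Hence $D_p\ge1/\varkappa$ and $D_q=\infty$ for $q\ne p$. Theorem 5 gives the lower bound.

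Let $F$ be the cost chosen by the rule, and let $G$ be optimal. By (6), with conditional norms at node $i$,
$$\max\big(\mathbb E_iF_i,\ \sqrt\varkappa\,\|F_i\|_p\big)\le\mathbb E_iG_i+\sqrt\varkappa\,\|G_i\|_p\le(1+\sqrt\varkappa)\|G_i\|_p.$$
Therefore $\mathbb EF\le\mathbb EG+\sqrt\varkappa\,\|G\|_p$ and $\varkappa\|F\|_p\le(\sqrt\varkappa+\varkappa)\|G\|_p$. By (6), each right-hand side is at most $(1+1/\sqrt\varkappa)\varrho(G)$, and $\varrho(F)$ is at most the sum of the left-hand sides. □

The second family adds to the mean $\varkappa$ times the weighted mean deviation from quantile. By (7), it can be written as
$$\varrho=(1-\varkappa)\mathbb E+\varkappa\,\mathrm{CVaR}_\alpha.\tag{16}$$
For $\varkappa=1$ it asymptotically attains the lower bound of Theorem 5. Table 1 lists the values of the formulas in Theorems 5 and 9 and Proposition 10.

| $\alpha$ | Bound $\frac12\sqrt D$ | Best local rule | Best coherent $\rho_2$ | $\rho_2=\mathrm{CVaR}_\alpha$ |
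|---|---|---|---|---|
| 0.10 | 1.58 | 2.29 | 3.54 | 10 |
| 0.05 | 2.24 | 2.96 | 4.89 | 20 |
| 0.02 | 3.54 | 4.27 | 7.52 | 50 |
| 0.01 | 5.00 | 5.74 | 10.46 | 100 |

Table 1: Worst-case ratios for $\mathrm{CVaR}_\alpha$ of the total cost.

For small $\varkappa$, the same family comes within a logarithmic factor of the upper bound of Theorem 5.

**Proposition 15.** *Let $n\ge1$ be an integer, $\delta=2^{-n}$, $\varkappa=\delta^n$, and $\alpha=\delta^{n+1}$. The measure (16) satisfies*
$$2^n\le D(\varrho)\le2^n+1,\qquad\Lambda(\varrho)\ge\frac{2^n}{4n+1}.$$

*Proof.* Put $d=1-\varkappa+2^n$. For $Z\ge0$ we have $\mathbb EZ\le\varrho(Z)\le d\,\mathbb EZ$, with equality on the left for constants and on the right when $P[Z>0]\le\alpha$. As in section 5, it follows that $D(\varrho)=d$. Moreover, $\varrho(B_\varkappa)\le2\varkappa$.

Let $S$ carry events $A_l$ of probability $\delta^l$, and put $F_l=2^{-l}\delta^{-l}\mathbf 1_{A_l}$ for $l=0,\dots,n$. Suppose that a rule on $\mathscr T(1/\alpha,S)$ has ratio $C$. Lemma 4(b), applied to $\operatorname{conv}\{F_0,\dots,F_n\}$, provides a convex combination $Z=\sum_lw_lF_l$.

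For $l\ge1$ take $H=B_r$ with $r=\delta^{n-l+1}$. The variable $H\otimes F_{l-1}$ is a multiple of $B_\varkappa$ with mean $r2^{1-l}$, so its risk is at most $4r2^{-l}$. The variable $H\otimes F_l$ is a multiple of $B_\alpha$, and its risk is $dr2^{-l}$. By (5), $w_l\le4C/d$.

For $H=B_\alpha$, all risks in (5) are proportional to means. Comparison with $F_n$ gives $w_0\le C2^{-n}$. Summing the bounds on the weights, we obtain $1\le(4n+1)C2^{-n}$. □

Both exponents in Theorem 5 are therefore best possible, even within the single family (16). We have not determined the exact price for the semideviation measures, or for (16) with $0<\varkappa<1$.
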